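# Stabilizing Concise Feature Attributions Under Multiplicative Smoothing: Oblivious Versus Adaptive Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation should be short, and revealing a few more features should not overturn it. We ask whether multiplicative smoothing, which keeps each of $n$ features independently with probability $\lambda$, makes both goals attainable for every classifier that outputs class probabilities. The answer depends on whether the perturbation may depend on the explanation.

For $0<\lambda<1$, any explanation can be padded with at most $k$ random features so that every fixed set of $r$ added features moves the smoothed scores by at most $2r\sqrt{\lambda/((1-\lambda)k)}$ in root mean square. For fixed $\lambda$ the order $r/\sqrt k$ is optimal, although padding may itself change the prediction. In contrast, for every fixed $\lambda>1/2$ and all large $n$, we construct a classifier whose smoothed version has no hard-stable explanation of size at most $\exp(c(\log n)^{1/8})$, even at radius one. Finally, we determine how much randomness separates the two cases. For fixed $\lambda\in(0,1)$ and polylogarithmic size, $(1+o(1))\log_2\log n$ random bits are necessary and sufficient, in the worst case, to keep the effect of each single feature within a small fixed tolerance with probability above one half.

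## 1. Introduction

Feature attributions explain a prediction by selecting some of the $n$ input features (Ribeiro et al., 2016; Lundberg and Lee, 2017). A good selection is *concise*, which we take to mean polylogarithmic in $n$. It is also *stable*, so that revealing a few further features leaves the prediction intact.

Xue et al. (2023) formalized the second requirement as what is now called *hard stability*, and certified it by averaging the classifier over random masks. Their certificates are empty unless each feature is dropped with probability at least one half. Jin et al. (2025) proposed *soft stability*, which asks only that most additions be harmless. They found that it holds at far larger radii and that mild smoothing improves it.

These works leave a more basic question open: *does a mildly smoothed classifier have any concise stable explanation?* If hard-stable ones always existed, the weakness of hard certificates would call for better attribution and certification algorithms. If not, some relaxation is unavoidable. Known tightness results for smoothing do not decide this, because they fix an input and then build a bad classifier. Here one classifier must defeat all concise explanations at once.

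We answer the question for arbitrary classifiers with probability outputs and independent masking. Our contributions are the following.

**Oblivious Perturbations Cost a Dimension-Free Number of Features.** For fixed $\lambda<1$, a random padding of $O(r^2)$ features keeps the smoothed scores steady against every set of $r$ features chosen without seeing the padding. This covers all such perturbation distributions simultaneously, and the quadratic order is optimal. It gives soft stability whenever the padded explanation has a confidence gap (Section 3).

**One Adaptive Feature Can Defeat Every Concise Explanation.** Our main result is a classifier on which every explanation of size at most $\exp(c(\log n)^{1/8})$ can be steered to either class by adding one feature. This holds after smoothing with any fixed $\lambda>1/2$, for large $n$. No choice of attribution method or certifier avoids it (Section 4).

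**The Two Cases Are About $\log\log n$ Random Bits Apart.** For fixed $\lambda<1$ and a small fixed tolerance, an explainer that returns concise explanations needs to randomize among $(\log n)^{1+o(1)}$ of them in the worst case to withstand single features. That many always suffice (Section 5).

## 2. Background and Overview

We first recall smoothing and the two existing notions of stability, and then summarize our findings. Logarithms are natural unless a base is shown.

### 2.1. Explanations and Smoothing

Fix an input $x\in\mathbb R^n$ and a classifier $f$ whose outputs are probability vectors over $m$ classes. We identify a binary mask with the set of features it reveals, and write $h(\beta)=f(x\odot\beta)$. Every map $h$ from subsets of $[n]$ to probability vectors arises in this way, by taking $x$ to be all ones. We therefore call $h$ the classifier. An *explanation* is a set $\alpha\subseteq[n]$.

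**Definition 2.1** (Multiplicative Smoothing; Xue et al., 2023). Let $Z$ contain each feature independently with probability $\lambda$. The smoothed classifier is
$$g(\alpha)=M_\lambda h(\alpha)=\mathbb E\,h(\alpha\cap Z).$$

Its *prediction* is the class with the largest score. Its *gap* is the difference between the two largest scores. Smoothing is *mild* when $\lambda>1/2$.

### 2.2. Oblivious and Adaptive Perturbations

**Definition 2.2** (Hard and Soft Stability; Xue et al., 2023; Jin et al., 2025). Let $\Delta_r(\alpha)$ consist of the supersets of $\alpha$ with at most $r$ additional features. The *stability rate* $\tau_r(\alpha)$ is the fraction of $\Delta_r(\alpha)$ on which $g$ makes the same prediction as on $\alpha$. The explanation is *hard-stable* at radius $r$ if $\tau_r(\alpha)=1$.

We also measure the effect of adding a set $S$ on the scores:
$$\delta(\alpha,S)=\|g(\alpha\cup S)-g(\alpha)\|_2 .$$
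If the gap at $\alpha$ is at least $\gamma$, a change of prediction requires $\delta(\alpha,S)\ge\gamma/\sqrt2$.

When the explanation is random, we call $S$ *oblivious* if it is independent of the explanation's random draw. It may still depend on the classifier and on the distribution of that draw. Hard stability allows *adaptive* perturbations, which are chosen after the explanation is known.

### 2.3. Summary of Main Findings

For fixed $\lambda\in(1/2,1)$, a small fixed score tolerance and large $n$, we prove the following.

> (**Finding 1**) Steadying the scores against all oblivious perturbations of size $r$ takes $\Theta(r^2)$ features in the worst case.

> (**Finding 2**) Hard stability at radius one can require more than $\exp(c(\log n)^{1/8})$ features.

> (**Finding 3**) At radius one, a concise explainer needs $(1+o(1))\log_2\log n$ random bits in the worst case to obtain the guarantee of Finding 1.

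## 3. Padding Against Oblivious Perturbations

Smoothing alone lets one feature move a class score by as much as $\lambda$. A suitable random padding reduces this to order $1/\sqrt k$.

**Theorem 3.1** (Universal Padding). *Let $0<\lambda<1$. For every classifier $h$, explanation $\alpha$ and integer $k\ge1$, there is a random set $R$ with $|R|\le k$ such that, for every $S\subseteq[n]$,*
$$\mathbb E_R\,\delta(\alpha\cup R,S)^2\le\frac{4\lambda}{1-\lambda}\cdot\frac{|S|^2}{k}.$$

The law of $R$ depends on $h$ and $\alpha$, but not on $S$. Smoothing is needed: at $\lambda=1$, the parity of $|\beta|$ is flipped by any new feature.

The idea is to pad with fragments of likely perturbations. Given a distribution $\mathcal D$ on nonempty sets, repeat the following a Poisson$(k/2)$ number of times.

1. Draw $S\sim\mathcal D$, and draw $j$ uniformly from $\{1,\dots,|S|\}$.
2. With probability $1/j$, keep a uniformly random $j$-element subset of $S$.

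The padding is the union of the kept fragments, redrawn if it has more than $k$ features. This procedure never queries the classifier. The factor $1/j$ makes each step of revealing a fresh perturbation look like restoring one feature of the padding, and smoothing ensures that few present features matter. The minimax theorem then removes the dependence on $\mathcal D$. Appendix A gives the proof.

**Corollary 3.2** (Soft Stability). *Let $R$ be as in Theorem 3.1, and let $G$ be the event that the gap at $\alpha\cup R$ is at least $\gamma>0$. For every oblivious $S$ with $|S|\le r$,*
$$\Pr[G\text{ holds and }S\text{ changes the prediction}]\le\frac{8\lambda r^2}{(1-\lambda)k\gamma^2}.$$
*If $2kr\le n-|\alpha|$, then $\mathbb E[\mathbf 1_G\,(1-\tau_r(\alpha\cup R))]$ is at most twice this bound.*

*Proof.* The first claim is Markov's inequality at the threshold $\delta^2\ge\gamma^2/2$. For the second, take $S$ disjoint from $\alpha$ with $\alpha\cup S$ uniform on $\Delta_r(\alpha)$. Given $R$, this set misses $R$ with probability at least $1-kr/(n-|\alpha|)\ge1/2$. Conditioned on missing it, $\alpha\cup R\cup S$ is uniform on $\Delta_r(\alpha\cup R)$. □

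The rate in Theorem 3.1 cannot be improved, as we also show in Appendix A.

**Proposition 3.3** (Optimality). *Suppose $1\le r^2\le2\lambda(1-\lambda)k$ and $n\ge2kr$. There is a three-class classifier such that, for every random explanation $R$ with $|R|\le k$, some fixed $S$ of size $r$ satisfies*
$$\mathbb E_R\,\delta(R,S)^2\ge\frac{\lambda}{75(1-\lambda)}\cdot\frac{r^2}{k}.$$

## 4. One Adaptive Feature Can Defeat Every Concise Explanation

A new feature $i$ is masked with probability $1-\lambda$. Hence every classifier satisfies $g_c(\alpha\cup\{i\})\le(1-\lambda)g_c(\alpha)+\lambda$ for each class $c$. We show that a single classifier nearly attains this bound at every concise explanation.

**Theorem 4.1** (Steering by One Feature). *For every $\lambda_0\in(0,1]$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose $k,\ell\ge1$, $m\ge2$ and*
$$\log(n/m)\ge C\,\ell\log^8(2k\ell).$$
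*Then there is an $m$-class classifier on $n$ features such that, for all $\lambda\in[\lambda_0,1]$, all explanations $\alpha_1,\dots,\alpha_\ell$ of size at most $k$, and every class $c$, some feature $i\notin\bigcup_e\alpha_e$ satisfies*
$$g_c(\alpha_e\cup\{i\})\ge(1-\lambda)\,g_c(\alpha_e)+\lambda(1-\eta)\qquad\text{for }e=1,\dots,\ell.$$

**Corollary 4.2** (No Concise Hard-Stable Explanation). *Fix $\lambda\in(0,1]$ and $r\ge1$ with $(1-\lambda)^r<1/2$. There is $c>0$ such that, for all large $n$, some binary classifier has no explanation of size at most $\exp(c(\log n)^{1/8})$ that is hard-stable at radius $r$ after smoothing. For mild smoothing this holds with $r=1$.*

*Proof.* Choose $\eta$ with $(1-\eta)(1-(1-\lambda)^r)>1/2$. Apply Theorem 4.1 with $\lambda_0=\lambda$, $\ell=1$ and $k=\lfloor\exp(c(\log n)^{1/8})\rfloor+r$, which is allowed for small $c$ and large $n$. Adding $r$ features in turn raises the score of either chosen class to at least $(1-\eta)(1-(1-\lambda)^r)$. Both classes are therefore predicted somewhere in $\Delta_r(\alpha)$. □

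The failure is not caused by near ties. For $\lambda=0.9$ and $\eta=0.01$, one feature gives either class a score above $0.89$, however confident the explanation was.

### 4.1. Challenges in Defeating Every Explanation

The classifier must recognize which feature was added last, although it sees only a randomly thinned, unordered set. A checksum of the set does not survive thinning. Obeying the feature of largest index survives thinning, but an explanation can include the last few indices.

A tournament does better. We use the following result of Erdős (1963): for every $s\ge1$ there is a tournament on $2^{O(s)}$ vertices in which every set of at most $s$ vertices is beaten by some vertex outside it. A classifier that obeys the feature beating all others present then defeats all explanations of size up to a constant times $\log n$. This idea stops there, because every tournament has a dominating set of logarithmic size.

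We instead arrange a knockout competition, so that the new feature meets few opponents. The difficulty is that the survivors of each round depend on the random mask, whereas the new feature must be chosen in advance. We therefore replace elimination by a gradual loss of weight, designed so that randomness is never amplified from one round to the next.

### 4.2. A Knockout That Does Not Amplify Noise

Set
$$L=\lfloor\log_2(k\ell)\rfloor+1,\qquad\theta=\frac{\eta}{4L},\qquad q=\frac{\eta\lambda_0}{2^{L+2}},$$
$$\kappa=\frac{\lambda_0^2\theta^3}{288L^2\log(1/q)},\qquad\rho=\Big\lceil\frac{12}{\lambda_0\theta\kappa}\Big\rceil .$$
Then $\kappa\le\theta$ and $\rho=O(L^7)$, with constants depending only on $\lambda_0$ and $\eta$. Let $V$ be an Erdős tournament for $s=\ell\rho$.

Take a complete binary tree of height $L$, with leaves at height $0$. A feature $j$ consists of a leaf, labels $v_1(j),\dots,v_L(j)\in V$, and a class. There are
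$$m\,2^L|V|^L\le m\exp(O(\ell L^8))$$
such features, which is at most $n$ if $C$ is large. The classifier ignores any remaining features.

Say that $i$ *beats* $j$ if their leaves have lowest common ancestor at a height $t\ge1$ and $v_t(i)$ beats $v_t(j)$ in $V$. Define
$$B_{ij}=\begin{cases}0&\text{if $i$ beats $j$},\\2&\text{if $j$ beats $i$},\\1&\text{otherwise, including }i=j.\end{cases}$$
Since $B_{ij}+B_{ji}=2$, every real vector $u$ satisfies
$$u^\top Bu=\Big(\sum_ju_j\Big)^2.\tag{1}$$

**Definition 4.3** (Filter). For a set $I$ of features and weights $w\in[0,1]^I$, let $F(w)$ be the solution $u$ of
$$u_j=\Big(w_j-\theta-\kappa\sum_{i\in I}B_{ji}u_i\Big)_+\qquad(j\in I).$$

**Lemma 4.4** (Filter Properties). *The solution exists and is unique. For $u=F(w)$ and $u'=F(w')$:*

1. *$0\le u\le w$, and $u_j=0$ whenever $w_j\le\theta$;*
2. *$\|u\|_1\le1/\kappa$;*
3. *both $\|u-u'\|_2$ and $\sqrt\kappa\,\big|\sum_j(u_j-u'_j)\big|$ are at most $\|w-w'\|_2$.*

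The filter thus caps the total weight and has Lipschitz constant at most one. A feature that beats every other survivor loses at most $\theta+\kappa$.

**Definition 4.5** (Knockout Classifier). Given a mask $\beta$, perform the following experiment.

1. Draw independent $U_j=\min(1,2\xi_j)$, with $\xi_j$ uniform on $[0,1]$. Set $w^{-1}_j=U_j$ for $j\in\beta$, and $w^{-1}_j=0$ otherwise.
2. For $t=0,\dots,L$, obtain $w^t$ from $w^{t-1}$ by applying $F$ separately to the features below each node of height $t$.
3. If some feature in the support of $w^L$ beats all the others in that support, output its class. Otherwise output class $1$.

At most one feature can win. Let $h(\beta)$ be the probability vector of the output.

The key property is that the survivors can be predicted.

**Lemma 4.6** (Few Rivals). *Let $\lambda\in[\lambda_0,1]$, let $\alpha$ be any explanation, and run the experiment on $\alpha\cap Z$. For every node of height $t<L$ there is a nonrandom set of at most $\rho$ features below it, called its rivals, such that every other feature $j$ below it satisfies $\Pr[w^t_j>\theta]\le q$.*

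Appendix B proves both lemmas. We now deduce the theorem.

*Proof of Theorem 4.1.* Since $2^L>k\ell$, some leaf $b$ holds no feature of any $\alpha_e$. For $t=1,\dots,L$, consider the ancestor of $b$ at height $t$, and let $N_t$ be its child whose subtree excludes $b$. The subtrees of $N_1,\dots,N_L$ partition the other leaves.

Over all $\ell$ explanations, $N_t$ has at most $\ell\rho$ rivals. Choose $v_t\in V$ that beats the $t$-th label of each of them. Let $i$ be the feature with leaf $b$, labels $v_1,\dots,v_L$ and class $c$. Then $i$ beats every rival of every $N_t$.

Fix $e$, run the experiment on $(\alpha_e\cup\{i\})\cap Z$, and condition on $i\in Z$. The weights $w^{t-1}$ below $N_t$ depend only on features below $N_t$, so Lemma 4.6 still applies to them. With probability at least $1-kq\ge1-\eta/4$, every nonrival $j\in\alpha_e$ below each $N_t$ has $w^{t-1}_j\le\theta$. By Lemma 4.4, such a feature has weight zero from height $t$ onward.

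On this event, at every node above or equal to $b$, feature $i$ beats all other features of positive output weight. It therefore loses at most $\theta+\kappa\le2\theta$ in each of $L+1\le2L$ rounds, for a total of at most $\eta$. Since $\Pr[U_i\le\eta]=\eta/2$, it wins with probability at least $1-\eta$.

If instead $i\notin Z$, the output has law $g(\alpha_e)$. Averaging the two cases proves the claim. □

## 5. How Much Randomness Stability Needs

An explainer that tosses $b$ fair coins chooses uniformly from a list of $2^b$ explanations, possibly with repetitions. The length of this list interpolates between Sections 3 and 4.

**Definition 5.1** (Steady List). A list $\alpha_1,\dots,\alpha_\ell$ is *$\varepsilon$-steady at radius $r$* if every $S$ with $|S|\le r$ satisfies $\delta(\alpha_e,S)\le\varepsilon$ for more than half of the indices $e$.

**Lemma 5.2** (Short Lists Suffice). *Let $0<\lambda<1$ and suppose $p=4\lambda r^2/((1-\lambda)k\varepsilon^2)\le1/16$. If $\ell>4r\log(n+1)/\log(1/p)$, then for every classifier and every $\alpha$ there is a list of $\ell$ explanations, each adding at most $k$ features to $\alpha$, that is $\varepsilon$-steady at radius $r$.*

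*Proof.* Draw $\ell$ independent paddings from Theorem 3.1. For a fixed $S$ with $|S|\le r$, each has $\delta>\varepsilon$ with probability at most $p$. At least half of them do so with probability at most $2^\ell p^{\ell/2}\le p^{\ell/4}<(n+1)^{-r}$. There are at most $(n+1)^r$ such sets $S$. □

Let $\ell^*(n,k)$ be the least $\ell$ such that every binary classifier on $n$ features has a list of at most $\ell$ explanations, each of size at most $k$, that is $\varepsilon$-steady at radius one.

**Theorem 5.3** (Randomness Threshold). *Fix $\lambda\in(0,1)$ and $0<\varepsilon\le\lambda/2$. There are positive constants $c,C,k_0$ such that, for $n\ge16$ and $k_0\le k\le n$,*
$$\frac{c\log n}{\log^8(k\log n)}\le\ell^*(n,k)\le\frac{C\log n}{\log k}.$$
*In particular, when $k_0\le k\le\exp((\log n)^{o(1)})$, the number of random bits that is necessary and sufficient is $(1+o(1))\log_2\log n$.*

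*Proof.* For large $k_0$, Lemma 5.2 applies with $r=1$, $\alpha=\emptyset$ and $p\le k^{-1/2}$. This gives the upper bound, and the length may be rounded up to a power of two.

For the lower bound, let $\ell=\lfloor c\log n/\log^8(k\log n)\rfloor$. We may assume $\ell\ge1$. For small $c$ we have $2\ell\le\log n$, and Theorem 4.1 applies with $m=2$, $\lambda_0=\lambda$ and $\eta=1/10$.

Take any list of length at most $\ell$. One of the two classes has score at most $1/2$ on at least half of its members. A single feature raises that score by at least $0.4\lambda$ on all these members, so that $\delta\ge0.4\sqrt2\,\lambda>\varepsilon$. The list is not steady, and hence $\ell^*(n,k)\ge\ell+1$. Taking logarithms gives the last claim. □

## 6. Related Work

**Stability of Feature Attributions.** The closest works are Xue et al. (2023) and Jin et al. (2025), whose definitions we use. The latter bounds the stability rate of a given explanation through the classifier's monotone-basis coefficients. Theorem 3.1 changes the explanation and in return needs no control of such coefficients. Other work studies the computational cost of finding short explanations with probabilistic guarantees (Wäldchen et al., 2021; Blanc et al., 2021), or ones that survive further disclosure (Li, 2026).

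**Smoothing and Bagging.** Random masking is closely related to randomized ablation (Levine and Feizi, 2020). Tightness results for $\ell^0$ certificates (Lee et al., 2019; Jia et al., 2022) choose the worst classifier for a given input, and Theorem 4.1 reverses these quantifiers. We know of no earlier superlogarithmic lower bound on the size of radius-one hard-stable explanations under mild smoothing.

Soloff et al. (2024a,b) proved that bagging makes any bounded algorithm stable under the removal of an average data point. Our Lemma A.1 is essentially their bound for independent subsampling. If features are read as data points, Theorems 3.1 and 4.1 concern insertions in that setting.

**Lotteries, Tournaments and Monotone Operators.** Imitating an opponent's distribution and then applying minimax is the method behind stable lotteries in committee selection (Cheng et al., 2020; Jiang et al., 2020). The sampling step in Lemma 5.2 is that of Althöfer (1994) and Lipton and Young (1994).

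Tournaments are used to recognize the latest arrival in bounded time-stamp systems (Israeli and Li, 1993). Changing a stored value by additions alone is the write-once memory problem (Rivest and Shamir, 1982). Our filter is the resolvent of a monotone operator, and the nonexpansiveness of resolvents is due to Minty (1962). What we add is a filter that also caps total weight and spares a dominating feature, together with the resulting predictability of the knockout.

## 7. Discussion

**Stability and Fidelity.** Theorem 3.1 controls the scores around the padded explanation. It promises neither a large gap nor agreement with the prediction on the full input. No theorem about concise explanations can promise that agreement for all classifiers, since a classifier may output one class on all small masks and another on all large ones. Both properties can be estimated by sampling after padding.

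**Computation.** For one samplable perturbation distribution, padding requires no model queries. The distribution that handles all perturbations comes from minimax, and we do not claim an efficient algorithm for it.

**Scope of the Lower Bound.** Theorem 4.1 is an asymptotic, worst-case statement about independent masks. It rules out model-agnostic guarantees, but says nothing about a particular trained network or about a few hundred image patches. The exponent $1/8$ is not optimized, and we prove no matching upper bound on the size of a single explanation. Whether radius one can require $n^{\Omega(1)}$ features is left open, as is the case of correlated masks.

## 8. Conclusion

Under mild independent masking, a dimension-free random padding steadies the scores of any classifier against all small oblivious additions. Against one adaptive addition, every explanation of polylogarithmic size can fail. At radius one and a small fixed tolerance, about $\log_2\log n$ random bits separate these cases. A stability guarantee that is both concise and model-agnostic must therefore relax hard stability.

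## Impact Statement

This work is theoretical. It shows that a guarantee against oblivious additions need not protect against someone who has seen the explanation, which matters when such guarantees are reported to users.

## A. Analysis of Padding

### A.1. The Upper Bound

**Lemma A.1** (Few Present Features Matter). *For $0<\lambda<1$ and every $A\subseteq[n]$,*
$$\sum_{i\in A}\|g(A)-g(A\setminus\{i\})\|_2^2\le\frac{\lambda}{1-\lambda}.$$

*Proof.* Let $H=h(A\cap Z)$ and $\chi_i=(\mathbf 1[i\in Z]-\lambda)/\sqrt{\lambda(1-\lambda)}$. Then
$$g(A)-g(A\setminus\{i\})=\lambda\big(\mathbb E[H\mid i\in Z]-\mathbb E[H\mid i\notin Z]\big)=\sqrt{\tfrac{\lambda}{1-\lambda}}\;\mathbb E[H\chi_i].$$
The $\chi_i$ are orthonormal. Bessel's inequality in each class coordinate gives $\sum_i\|\mathbb E[H\chi_i]\|_2^2\le\mathbb E\|H\|_2^2\le1$. □

*Proof of Theorem 3.1.* Fix a distribution $\mathcal D$ on nonempty sets, and run the procedure of Section 3 without redrawing. Let $N_P$ count how often the fragment $P$ is kept. These counts are independent Poisson variables with means
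$$a_P=\frac k2\sum_{S\supseteq P}\frac{\mathcal D(S)}{|S|\,|P|\binom{|S|}{|P|}}.$$
Let $R$ be the union of the kept fragments, and let $A=A(N)=\alpha\cup R$. Then $\mathbb E|R|\le\sum_P|P|a_P=k/2$. Define
$$\varphi_P(N)=\sum_{i\in P}\big\|g(A(N)\cup P)-g\big(A(N)\cup(P\setminus\{i\})\big)\big\|_2^2 .$$

Write $N-e_P$ for the counts with one copy of $P$ removed. We claim that
$$\sum_{P:\,N_P\ge1}N_P\,\varphi_P(N-e_P)\le\frac{\lambda}{1-\lambda}.\tag{2}$$
The term indexed by $(P,i)$ vanishes unless $i\notin A(N-e_P)$. In that case $N_P=1$, no other kept fragment contains $i$, and the term equals $\|g(A)-g(A\setminus\{i\})\|_2^2$. Each $i\in A$ thus contributes at most once, and Lemma A.1 gives (2).

Independent Poisson variables satisfy the Mecke identity $\mathbb E[N_P\,\varphi(N-e_P)]=a_P\,\mathbb E\varphi(N)$. Taking expectations in (2) therefore gives
$$\frac k2\sum_S\frac{\mathcal D(S)}{|S|}\sum_{j=1}^{|S|}d_j(S)\le\frac{\lambda}{1-\lambda}.\tag{3}$$
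Here $d_j(S)$ is the expectation of $\|g(A\cup P)-g(A\cup(P\setminus\{i\}))\|_2^2$, where $P$ is a uniform $j$-subset of $S$ and $i$ is uniform in $P$, independently of $A$.

Now add the elements of $S$ to $A$ in a uniformly random order. The $j$-th increment of $g$ has mean square $d_j(S)$. Telescoping and Cauchy–Schwarz give $\mathbb E\,\delta(A,S)^2\le|S|\sum_jd_j(S)$. By (3),
$$\mathbb E_R\,\mathbb E_{S\sim\mathcal D}\,\frac{\delta(\alpha\cup R,S)^2}{|S|^2}\le\frac{2\lambda}{(1-\lambda)k}.$$
Markov's inequality gives $\Pr[|R|\le k]\ge1/2$, so conditioning on this event at most doubles the bound.

Finally, consider the finite zero-sum game in which one player picks $R$ with $|R|\le k$, the other picks a nonempty $S$, and the first pays $\delta(\alpha\cup R,S)^2/|S|^2$. Every mixed strategy $\mathcal D$ has a response costing at most $4\lambda/((1-\lambda)k)$. By von Neumann's minimax theorem, one distribution on $R$ achieves this against every $S$. □

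### A.2. The Matching Lower Bound

*Proof of Proposition 3.3.* Put $\omega=(2\lambda(1-\lambda)k)^{-1/2}$, so that $\omega r\le1$. For $c=0,1,2$, let
$$h_c(\beta)=\tfrac13\big(1+\cos(\omega|\beta|+2\pi c/3)\big).$$
With $\zeta=1-\lambda+\lambda e^{\mathrm i\omega}$, we have $g_c(A)=\frac13(1+\operatorname{Re}(\zeta^{|A|}e^{2\pi\mathrm ic/3}))$. If $S$ has size $r$ and is disjoint from $A$, then
$$\delta(A,S)^2=\tfrac16|\zeta|^{2|A|}\,|\zeta^r-1|^2 .$$

We bound the two factors. First, $|\zeta|^2\ge1-\lambda(1-\lambda)\omega^2=1-\frac1{2k}$, so $|\zeta|^{2|A|}\ge1/2$ when $|A|\le k$. Second, for $X\sim\operatorname{Bin}(r,\lambda)$,
$$|\zeta^r-1|\ge\operatorname{Im}\zeta^r=\mathbb E\sin(\omega X)\ge0.8\,\omega\lambda r .$$
Hence $\delta(A,S)^2\ge2\lambda r^2/(75(1-\lambda)k)$.

A uniform $r$-set misses $R$ with probability at least $1-kr/n\ge1/2$. The claimed bound therefore holds on average over $S$, and so for some $S$. □

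## B. Analysis of the Knockout Classifier

### B.1. The Filter

*Proof of Lemma 4.4.* Since $B$ is entrywise nonnegative, $u\mapsto(w-\theta\mathbf 1-\kappa Bu)_+$ maps $[0,1]^I$ continuously into itself. Brouwer's theorem gives a solution. Every solution is nonnegative, and property 1 follows from the defining equation.

If $u_j>0$, then $\kappa(Bu)_j\le w_j\le1$. Multiplying by $u_j$, summing and using (1) gives $\kappa\|u\|_1^2\le\|u\|_1$. This is property 2.

For real $a,b$ we have $(a_+-b_+)^2\le(a_+-b_+)(a-b)$. Apply this in each coordinate to solutions $u,u'$ for $w,w'$, and use (1):
$$\|u-u'\|_2^2+\kappa\Big(\sum_j(u_j-u_j')\Big)^2\le\langle u-u',w-w'\rangle\le\|u-u'\|_2\,\|w-w'\|_2 .$$
Thus $\|u-u'\|_2\le\|w-w'\|_2$. The right side is then at most $\|w-w'\|_2^2$, which gives the other half of property 3. Taking $w=w'$ gives uniqueness. □

### B.2. Accumulated Losses Are Nearly Deterministic

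Regard the weights as functions of the initial vector $y=w^{-1}$, whose coordinates lie in $[0,1]$. Let $I_s(j)$ be the set of features below the height-$s$ ancestor of $j$'s leaf. Define the accumulated loss
$$D^t_j(y)=\sum_{s=0}^t\Big(\theta+\kappa\sum_{i\in I_s(j)}B_{ji}\,w_i^s\Big).$$
Each summand is nonnegative, so the nested positive parts in Definition 4.3 collapse:
$$w^t_j=(y_j-D^t_j(y))_+.\tag{4}$$

**Lemma B.1** (Lipschitz Losses). *For $t<L$, the function $D^t_j$ is Lipschitz in the Euclidean norm with constant $\sigma=4L\sqrt{\kappa/\theta}$.*

*Proof.* Each round applies nonexpansive maps to disjoint blocks of coordinates. Hence $y\mapsto w^s$ is $1$-Lipschitz for every $s$. Fix two initial vectors $y,y'$, and let $z$ be the difference of the resulting vectors $w^s$, restricted to $I_s(j)$.

For $s=0$, the block of $B$ within a leaf is all ones. By property 3, the summand changes by $\kappa|\sum_iz_i|\le\sqrt\kappa\,\|y-y'\|_2$.

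For $s\ge1$, the node receives total weight at most $2/\kappa$ from its two children, by property 2. By property 1, its output has at most $2/(\kappa\theta)$ nonzero coordinates. So $z$ has at most $4/(\kappa\theta)$, and the summand changes by at most
$$2\kappa\|z\|_1\le2\kappa\cdot\frac{2}{\sqrt{\kappa\theta}}\,\|z\|_2\le4\sqrt{\kappa/\theta}\;\|y-y'\|_2 .$$
There are at most $L$ summands. □

We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.6). If $X$ is a $K$-Lipschitz function of independent standard Gaussians, then for $a>0$ both $\Pr[X\ge\mathbb EX+a]$ and $\Pr[X\le\mathbb EX-a]$ are at most $e^{-a^2/(2K^2)}$.

*Proof of Lemma 4.6.* The initial weights vanish outside $\alpha$. On $\alpha$ they are the independent variables $y_j=\mathbf 1[j\in Z]\,U_j$. Each has the law of
$$\min\Big\{1,\ \frac2\lambda\big(\Phi(\Gamma)-1+\lambda\big)_+\Big\},$$
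where $\Gamma$ is a standard Gaussian and $\Phi$ is its distribution function. This map has Lipschitz constant at most $2/(\lambda\sqrt{2\pi})\le1/\lambda_0$.

By Lemma B.1, the probability that $D^t_j$ deviates from its mean by at least $\theta/3$ in a given direction is at most
$$\exp\Big(-\frac{\lambda_0^2\theta^2}{18\sigma^2}\Big)=\exp\Big(-\frac{\lambda_0^2\theta^3}{288L^2\kappa}\Big)=q.\tag{5}$$

Call a feature $j\in\alpha$ below the node a rival if $\mathbb ED^t_j<1-2\theta/3$. Features outside $\alpha$ have weight zero. For a nonrival $j\in\alpha$, (4) and (5) give
$$\Pr[w^t_j>\theta]\le\Pr[D^t_j<1-\theta]\le q .$$

It remains to count the rivals. For a rival $j$, we have $\Pr[y_j=1]=\lambda/2\ge\lambda_0/2$ and $\Pr[D^t_j\ge1-\theta/3]\le q\le\lambda_0/4$. By (4), $w^t_j>\theta/3$ with probability at least $\lambda_0/4$, so $\mathbb Ew^t_j\ge\lambda_0\theta/12$. The total output weight at the node never exceeds $1/\kappa$. There are therefore at most $12/(\lambda_0\theta\kappa)\le\rho$ rivals. □
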